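\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[1]{\smallskip\noindent{\bf #1}}

\title{Resolving the energy exchange produced by slowly moving Dirac potentials: a discrete Landau--Zener law and spurious permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Schr\"odinger equation on $(0,1)$ with finitely many Dirac potentials which are slowly raised to a large strength $\eta$, moved and removed. It is approximated by $N$ Fourier modes and the midpoint rule with step $\tau\le1$. For a class of such cycles with one transversal crossing of two levels, we prove a Landau--Zener formula for the scheme, valid for large $\eta$ and $N$ with no condition linking $\eta$, $N$, $\tau$ and the duration. Suppose that $d$ potentials separate the two resonant subintervals. Then the exchanged energy is computed correctly, at all small speeds, when $\tau\to0$ and $N\gg\eta^{\max(1,d/2)}$, and no constant multiple of this power is sufficient. Projecting the inverse of the Hamiltonian lowers the sufficient condition to $N\gg\eta^{\max(1/3,d/4)}$. Finally, for every $N\geq2$ and every $\eta$ above an explicit threshold, successive cycles of a single potential make the scheme realize any permutation of its $N$ modes in the adiabatic limit, while the equation permutes none of them.
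\end{abstract}

\section{Introduction}

This work is about the Schr\"odinger equation with $J$ slowly driven Dirac potentials,
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
i\dd_t\psi=-\dd^2_{xx}\psi+\beta(vt)\sum_{j=1}^J\delta_{x=a_j(vt)}\psi,& x\in(0,1),\ t\in(0,T),\\
\psi(t,0)=\psi(t,1)=0,
\end{array}\right.
\end{equation}
where $v>0$ is small and $T=3/v$. During a \emph{cycle}, the strength $\beta$ grows from $0$ to a large value $\eta$, the points $a_j$ move, and $\beta$ returns to $0$. The \emph{energy} of a mode is the squared modulus of its Fourier coefficient.

Castro and Duca \cite{CD} used such cycles to permute the energies of finitely many modes. They simulated the process with a Galerkin method on the first $N$ sines and the implicit midpoint rule with step $\tau$. The error estimate they state has size $T\eta^{3/2}N^{-1/2}$, and they point out that it is of no use for their values $N=200$, $\eta=2000$, $T=200$. The permutations nevertheless come out well. By contrast, they find that a \emph{partial} exchange of energy depends strongly on $N$ and $\tau$ \cite[Section 5.3]{CD}. Partial exchanges are what one needs in order to reach a general distribution of energies.

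We ask what this scheme computes when $\eta$ and $T$ are both large, and how many modes it needs in order to exchange the right amount of energy.

\medskip

The simplest case already shows the answer. Let one potential move inside $(1/3,2/3)$ and cross $x=1/2$ once, with speed $u=v|a'|>0$. We prove that the fraction of energy sent by the scheme from the first mode to the second is
\begin{equation}\label{example}
\exp\left(-\frac{16\pi^3}{u\,(1+4\pi^4\tau^2)}\Big(\frac1\eta-\frac1{\pi^2N}+O(N^{-2})\Big)^2\right)+O\Big(v^{1/5}+\frac1\eta+\frac1N\Big).
\end{equation}
For the equation, the same formula holds with $N=\infty$ and $\tau=0$. Thus the numerical potential is almost impenetrable at the finite strength $\eta=\pi^2N$. As $200\pi^2\approx1974$, the parameters of \cite{CD} happen to lie within two percent of this value.

With several potentials, a second effect appears. Energy is exchanged when two of the subintervals cut out by the points $a_j$ share a Dirichlet eigenvalue. If $d$ potentials lie between them, their true coupling has order $\eta^{-d}$. The truncation adds an oscillating coupling of order $N^{-2}$, whose order does not depend on $d$. The experiments of \cite{CD} contain crossings with $d=1$, $2$ and $3$.

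\medskip

For the cycles defined in Section \ref{sec_cycles}, our results are the following. The first three assume that $\eta$ and $N$ are large and that the levels cross two at a time and transversally.
\begin{enumerate}
\item Complete permutations are reproduced for every $\tau\le1$ as soon as $(1/\eta+1/N)^2\ll v\ll1$ (Theorem \ref{th_perm}). The number of modes need not grow with $\eta$.
\item For a cycle with one crossing, the exchanged energy is reproduced at all small speeds if $\tau\to0$ and
$$N\gg\eta^{\max(1,d/2)}.$$
This condition cannot be replaced by $N\ge L\eta^{\max(1,d/2)}$, however large $L$ is (Theorem \ref{th_res}).
\item If one projects the inverse of the Hamiltonian instead of the Hamiltonian, then $N\gg\eta^{\max(1/3,d/4)}$ is enough (Theorem \ref{th_corr}).
\item For every $N\ge2$ and every $\eta$ above an explicit threshold, the scheme and the equation have different adiabatic limits along suitable cycles. Successive cycles give any permutation of the $N$ modes for the scheme and the identity for the equation (Theorem \ref{th_spur}).
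\end{enumerate}
Partial exchanges take a time $T$ of order $\eta^{2d}$. On this scale the estimate stated in \cite{CD}, which concerns the whole wave function, would ask for $N\gg\eta^{4d+3}$.

\medskip

There are two difficulties. The first is that the Galerkin Hamiltonian and its derivatives are unbounded as $N,\eta\to\infty$. Even its inverse $R$ has no uniformly bounded second derivative. We observe that $RR''R$ is bounded, and that this is enough for an adiabatic theorem and a Landau--Zener formula in discrete time. The second is that the relevant gap can be much smaller than the error on each eigenvalue. We compute it by identifying the Galerkin eigenvalue problem exactly with a differential problem having nonlocal transmission conditions.

\medskip
{\noindent\bf\underline{Some bibliography}}
\smallskip

The permutation of modes by a moving wall goes back to Turaev \cite{Tur} and was proved for smooth walls by Duca, Joly and Turaev \cite{DJT}, who also use the speed of the wall to share energy between modes. Related permutations by Dirac walls of infinite strength appear in \cite{KMT}.

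The linear two-level model was solved by Landau and Zener; we use the formula of \cite{Zen}. Rigorous versions for smooth or analytic Hamiltonians are due to Hagedorn \cite{Hag} and Joye \cite{Joy}; see also \cite{WZ}. We follow Hagedorn's division into an inner and two outer regions, and we use Kato's parallel transport \cite{Kat}. Adiabatic theorems in discrete time start with \cite{DKS}. An, Costa and Berry \cite{ACB} show that the step can be chosen independently of the duration, their step being limited by the norm of the Hamiltonian. Changes of the adiabatic limit caused by large time steps are studied in \cite{ACB,KAH}, in the latter with a Landau--Zener model. The change found here comes from the spatial truncation and persists as $\tau\to0$.

It is known in physics that a Fourier cutoff renormalizes a contact interaction. Ernst et al.\ \cite{Ern} derive the shift of order $1/N$ of the inverse strength, note that a finite strength then imitates an infinite one, and correct the shift by rescaling. Our corrected scheme is a matrix version of their rescaling. Canc\`es and Dusson \cite{CaD} expand the Galerkin ground state energy for two attractive Dirac potentials of fixed strength. They find a term $N^{-1}$ and an oscillating term $N^{-2}$, which come from the same Fourier tails as in Lemma \ref{le_tail}. A recent post-processing method for such eigenvalue problems is given in \cite{LS}. These works are stationary. To our knowledge, the transition law of the scheme, the sharp resolution condition and the spurious permutations are new.

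\medskip
{\noindent\bf\underline{Scheme of the work}}
\smallskip

Section \ref{sec_cycles} defines the cycles and the scheme and collects the uniform estimates. The Landau--Zener law and the result on complete permutations are proved in Section \ref{sec_LZ}. The gap is computed in Section \ref{sec_gap}, and the resolution conditions follow in Section \ref{sec_res}. Section \ref{sec_spur} treats the spurious permutations and ends with some comments.

\section{Slow cycles and their approximation}\label{sec_cycles}

Fix $a=(a_1,\dots,a_J)\in C^\infty([0,3],\R^J)$, constant on $[0,1]$ and on $[2,3]$, with
$$0=a_0<a_1(s)<\dots<a_J(s)<a_{J+1}=1.$$
Fix also $\chi\in C^\infty([0,3],[0,1])$ with $\chi(0)=\chi(3)=0$ and $\chi=1$ on $[1,2]$. For $\eta\ge1$, the strength is
\begin{equation}\label{ramp}
\beta=\frac{\eta\chi}{\chi+\eta(1-\chi)},\qquad\text{that is,}\qquad\frac1\beta=\frac1\eta+\frac{1-\chi}{\chi}.
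\end{equation}
Let $A(s)$ be the operator associated with the form $\|\dd_x\psi\|^2+\beta(s)\sum_j|\psi(a_j(s))|^2$ on $H^1_0$. Its eigenvalues are simple, because an eigenfunction is determined by its derivative at $0$. By \cite[Corollary 1]{CD}, equation \eqref{eq} with these smooth controls has a unitary flow on $L^2$, and data in $H^1_0$ give solutions in $C^0([0,T];H^1_0)\cap C^1([0,T];H^{-1})$. We call $\Gamma$ the propagator from $0$ to $T$.

Let $w_n=\sqrt2\sin(n\pi x)$ and $\nu_n=n^2\pi^2$, and let $P^N$ be the orthogonal projection onto $X_N=\operatorname{span}(w_1,\dots,w_N)$. The Galerkin operator on $X_N$ is
$$A_N\psi=-\dd_{xx}^2\psi+\beta\sum_j\psi(a_j)P^N\delta_{a_j},\qquad P^N\delta_y=\sum_{n\le N}w_n(y)w_n.$$
Its eigenvalues are $\lambda_1(s)\le\lambda_2(s)\le\dots$, with real normalized eigenvectors $\phi_n(s)$. For $v,\tau\in(0,1]$, put $h=v\tau$, $s_k=(k-\frac12)h$ and $K=\lfloor T/\tau\rfloor$. The scheme of \cite{CD} is
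$$U_k=\mathrm c_\tau(A_N(s_k)),\qquad \mathrm c_\tau(\lambda)=\frac{1-i\tau\lambda/2}{1+i\tau\lambda/2},\qquad U_{k,j}=U_k\cdots U_{j+1},\qquad\Gamma_{N,\tau}=U_{K,0}.$$

The \emph{cells} are the intervals $I_j=(a_j,a_{j+1})$, with lengths $l_j$. We denote by $A^D(s)$ the Dirichlet Laplacian on their union. Its eigenvalues $\lambda^D_1\le\lambda_2^D\le\dots$ are the numbers $n^2\pi^2/l_j^2$.

We write $\dist(f,g)=\min_{|\alpha|=1}\|f-\alpha g\|$ and
$$\eps=\frac1\eta+\frac1N.$$
Primes are derivatives in $s$. Unless we say otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $a$, $\chi$ and the levels considered. They never depend on $\eta,N,v,\tau$.

The truncation enters through the $J\times J$ matrix
$$\mathsf T(\lambda,s)_{ij}=\sum_{n>N}\frac{w_n(a_i(s))\,w_n(a_j(s))}{\nu_n-\lambda},\qquad 0\le\lambda<\nu_{N+1}.$$
To describe it, set
$$D_N(y)=\frac{\sin((N+\frac12)\pi y)}{2\sin(\pi y/2)},\qquad \mathsf S_N(s)_{ij}=D_N(a_i+a_j)-\mathbf 1_{i\ne j}\,D_N(a_i-a_j).$$

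\begin{lemma}\label{le_tail}
For bounded $\lambda\ge0$ and large $N$, we have $\mathsf S_N=O(1)$ and
$$\mathsf T(\lambda,s)=\frac{1}{\pi^2(N+\frac12)}\,I+\frac{\mathsf S_N(s)}{\pi^2N^2}+O(N^{-3}).$$
The first derivatives of $\mathsf T$ in $(\lambda,s)$ are $O(N^{-1})$, and $\dd_s^2\mathsf T(0,s)=O(1)$. Moreover $\mathsf T(\lambda,s)-\mathsf T(0,s)=t(\lambda)I+O(N^{-4})$ for a scalar $t(\lambda)=O(N^{-3})$.
\end{lemma}

\begin{proof}
We have $w_n(a_i)w_n(a_j)=\cos n\pi(a_i-a_j)-\cos n\pi(a_i+a_j)$. Let $b_n=(\nu_n-\lambda)^{-1}$. The constant term, present when $i=j$, contributes $\sum_{n>N}b_n=\pi^{-2}(N+\frac12)^{-1}+O(N^{-3})$. All other terms have an argument $y$ in a compact subset of $(0,2)$, up to sign. As $\cos n\pi y=D_n(y)-D_{n-1}(y)$,
$$\sum_{n>N}b_n\cos n\pi y=-b_{N+1}D_N(y)+\sum_{n>N}(b_n-b_{n+1})D_n(y).$$
The sequence $b_n-b_{n+1}$ decreases and the partial sums of $D_n(y)$ are bounded. So the last sum is $O(N^{-3})$ by Abel's inequality.

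The same inequality, applied to the decreasing sequence $nb_n$, bounds the derivative in $y$ by $C/N$. The derivative in $\lambda$ is $O(N^{-3})$ term by term. Since $\sum_{n\ge1}\nu_n^{-1}\cos n\pi y=\frac16-\frac y2+\frac{y^2}4$ on $(0,2)$, the second derivative of its tail equals $D_N(y)$, which is bounded. For the last assertion, replace $b_n$ by $\lambda/(\nu_n(\nu_n-\lambda))$ and use Abel's inequality once.
\end{proof}

Let $G$ be the inverse of the Dirichlet Laplacian on $(0,1)$, with kernel $g_y(x)=\min(x,y)-xy$. Define $g(s):\C^J\to L^2$ by $gq=\sum_jq_jg_{a_j}$, and let $\mathsf G_{ij}=g_{a_j}(a_i)$. The matrix $\mathsf G$ is positive definite, being the Gram matrix of the $g_{a_j}$ in $H^1_0$. By the Woodbury identity, $R=A_N^{-1}P^N$ is given by
\begin{equation}\label{krein}
R=P^N(G-g\mathsf Bg^*)P^N,\qquad\mathsf B=\chi\Big((1-\chi)I+\chi\big(\eta^{-1}I+\mathsf G-\mathsf T(0,s)\big)\Big)^{-1}.
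\end{equation}
Deleting $P^N$ and $\mathsf T$ gives $A^{-1}$. Deleting $\eta^{-1}$ as well defines a family $R_0(s)$. Where $\chi=1$, it is the inverse of $A^D$. Elsewhere it is the inverse of the operator with finite strength $\chi/(1-\chi)$, so its eigenvalues are simple.

\begin{lemma}\label{le_R}
For all $\eta\ge1$ and all large $N$,
\begin{gather}
\|R\|+\|R'\|+\|RR''R\|\le C,\qquad\|R'(s)-R'(\tilde s)\|\le C|s-\tilde s|^{1/2},\label{reg}\\
\|R-R_0\|+\|RR'R-R_0R_0'R_0\|\le C\eps,\qquad\|R-A^{-1}\|\le C/N.\label{close}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{le_tail}, the matrix inverted in \eqref{krein} is uniformly positive definite, and $\mathsf B,\mathsf B',\mathsf B''$ are bounded. The map $y\mapsto\dd_yg_y=\mathbf 1_{x>y}-x$ is H\"older continuous with exponent $1/2$ in $L^2$. This gives all of \eqref{reg} except the bound on $RR''R$.

The only terms of $R''$ not yet controlled contain $\dd_y^2P^Ng_y=-P^N\delta_y$, as their first or last factor. By \eqref{krein}, $R$ is uniformly bounded from $L^2$ to $H^1_0$. Hence $|\la RP^N\delta_y,f\ra|=|(Rf)(y)|\le C\|f\|$, and $RR''R$ is bounded.

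By Lemma \ref{le_tail} again, $G-g\mathsf Bg^*=R_0+O(\eps)$ in $C^1([0,3];\mathcal L(L^2))$. Also $\|(I-P^N)R_0\|\le C/N$, because $R_0$ is bounded from $L^2$ to $H^1_0$. These two facts give the first estimate of \eqref{close}. The second is obtained in the same way.
\end{proof}

The next lemma transfers our uniform estimates from the scheme to the equation. Its proof is that of \cite[Lemma 4.1]{CD}.

\begin{lemma}\label{le_lim}
For fixed $\eta$, $v$ and $n$, we have $\lim_{N\to\infty}\lim_{\tau\to0}\Gamma_{N,\tau}w_n=\Gamma w_n$.
\end{lemma}

\begin{proof}
The inner limit is $\psi_N(T)$, where $i\dd_t\psi_N=A_N(vt)\psi_N$ and $\psi_N(0)=w_n$. If $\psi$ solves \eqref{eq} with the same datum, then $P^N\psi$ solves this system with the source $\beta\sum_j((I-P^N)\psi)(a_j)P^N\delta_{a_j}$. We have $\|P^N\delta_y\|\le\sqrt{2N}$ and $\|(I-P^N)\psi\|_{L^\infty}\le CN^{-1/2}\|(I-P^N)\psi\|_{H^1_0}$. Since $\psi([0,T])$ is compact in $H^1_0$, the source tends to zero uniformly in time.
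\end{proof}

\section{Exchange of energy between the modes}\label{sec_LZ}

We say that the levels $m,m+1$ have a \emph{simple crossing} at $s_*\in(1,2)$ if $\lambda_*=\lambda^D_m(s_*)=\lambda^D_{m+1}(s_*)$ has multiplicity exactly two, and if the two branches
$$\mu_1=n_1^2\pi^2/l_p^2,\qquad\mu_2=n_2^2\pi^2/l_{p+d}^2$$
which meet there satisfy $\sigma=|\mu_1'(s_*)-\mu_2'(s_*)|>0$. Here $d\ge1$ is the number of potentials between the two cells. We denote by $\varphi_1,\varphi_2$ the corresponding real normalized eigenfunctions of $A^D$. Our main assumption is
\begin{itemize}
\item[(H)] the levels $m,m+1$ have a simple crossing at $s_*$, and $\lambda_m^D(s),\lambda_{m+1}^D(s)$ are simple for $s\neq s_*$.
\end{itemize}
The exchanged energies and the gap are
$$\cP_{N,\tau}=|\la\Gamma_{N,\tau}w_m,w_{m+1}\ra|^2,\qquad\cP=|\la\Gamma w_m,w_{m+1}\ra|^2,\qquad\Delta_N=\min_{s\in[1,2]}(\lambda_{m+1}-\lambda_m).$$
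The gap $\Delta_\infty$ is defined in the same way with the eigenvalues of $A$.

\begin{theorem}\label{th_LZ}
Assume {\rm(H)}. There exist $\eps_0,C>0$ such that, for $\eps\le\eps_0$ and all $v,\tau\in(0,1]$,
$$\left|\cP_{N,\tau}-\exp\left(-\frac{\pi\Delta_N^2}{2\sigma v\,(1+\lambda_*^2\tau^2/4)}\right)\right|\le C(v^{1/5}+\eps).$$
The same estimate holds for $\cP$, with $N=\infty$ and $\tau=0$.
\end{theorem}

\begin{theorem}\label{th_perm}
Assume that $\lambda^D_M<\lambda^D_{M+1}$ on $[0,3]$, and that $\lambda^D_1,\dots,\lambda_M^D$ are simple except at finitely many simple crossings. Let $\varpi$ be the permutation obtained by following the smooth branches $n^2\pi^2/l_j^2$ from $s=1$ to $s=2$. There exist $\eps_0,C>0$ such that, for $\eps\le\eps_0$ and all $v,\tau\in(0,1]$,
$$\dist(\Gamma_{N,\tau}w_n,w_{\varpi(n)})\le C\big(v^{1/5}+\eps/\sqrt v\big),\qquad n\le M.$$
The same estimate holds for $\Gamma$, with $\eps=1/\eta$.
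\end{theorem}

Every permutation of $\{1,\dots,M\}$ occurs in Theorem \ref{th_perm} with $J=M-1$. As in \cite{CD}, take initial and final lengths in the required orders, with $\max l_j<2\min l_j$. Join them by a segment, traversed with nonzero speed for $1<s<2$. For generic endpoints, no three lengths are ever equal.

Both theorems follow from the two lemmas below.

\subsection{The adiabatic regime}

\begin{lemma}\label{le_ad}
Let $R(s)$ be a smooth family of real positive definite matrices, of any size, satisfying \eqref{reg} with a constant $C_0$. Let $U_n=\mathrm c_\tau(R(s_n)^{-1})$, $\rho\in[\sqrt v,1]$ and $\bar s\in[0,3]$. Assume that on $[s_j,s_k]\subset[0,3]$ the matrix $R^{-1}$ has a smooth simple eigenvalue $\lambda\le C_0$, whose distance to the other eigenvalues is at least $\gamma/C_0$, where $\gamma(s)=\max(\rho,|s-\bar s|)$. Then a smooth real normalized eigenvector $\phi$ satisfies
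$$\dist\big(U_{k,j}\phi(s_j),\phi(s_k)\big)\le C\big(v\rho^{-2}+\sqrt v\log(2/\rho)\big),$$
where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
\step{1) Bounds on the eigenvector.} Let $P$ be the projection onto $\phi$. Let $\Sigma$ be $(\lambda^{-1}-R)^{-1}$ on $\phi^\perp$ and $0$ on $\phi$. Then $\|\Sigma\|\le C/\gamma$, $|\lambda'|\le C$ and
$$\phi'=\Sigma R'\phi,\qquad\Sigma'=\Sigma\big(R'-(\lambda^{-1})'\big)\Sigma-\Sigma P'-P'\Sigma.$$
Thus $\|\phi'\|\le C/\gamma$ and $\|\Sigma'\|\le C/\gamma^2$. Since $h\le\rho$, the function $\gamma$ changes at most by a factor $2$ on a step $[s_{n-1},s_n]$. On this step, \eqref{reg} gives
\begin{equation}\label{osc}
\|\phi'(s)-\phi'(s_n)\|\le C(h^{1/2}\gamma^{-1}+h\gamma^{-2}).
\end{equation}
The solution $\xi\perp\phi$ of $(R^{-1}-\lambda)\xi=\phi'$ is
$$\xi=\lambda^{-1}R\Sigma\phi'=\Sigma^2\,(RR'R)\,\phi.$$
The derivative of $RR'R$ is bounded by \eqref{reg}. Therefore $\|\xi\|\le C\gamma^{-2}$ and $\|\xi'\|\le C\gamma^{-3}$.

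\step{2) An approximate solution.} For real $\mu\ne\lambda$, a direct computation gives
$$\frac{\tau}{1-\mathrm c_\tau(\lambda)/\mathrm c_\tau(\mu)}=\frac{i(1+\tau^2\lambda^2/4)}{\mu-\lambda}+\frac\tau2\Big(1+\frac{i\tau\lambda}2\Big).$$
The right side stays bounded as $\mu\to\infty$, which is why no condition links $\tau$ and $N$. Set
$$\zeta=i\Big(1+\frac{\tau^2\lambda^2}4\Big)\xi+\frac\tau2\Big(1+\frac{i\tau\lambda}2\Big)\phi',\qquad V_n=\frac{U_n}{\mathrm c_\tau(\lambda(s_n))},\qquad y_n=(\phi+v\zeta)(s_n).$$
Then $V_n\phi(s_n)=\phi(s_n)$ and $(I-V_n^{-1})\zeta(s_n)=\tau\phi'(s_n)$. It follows that
$$V_n^{-1}y_n-y_{n-1}=\big[\phi(s_n)-\phi(s_{n-1})-h\phi'(s_n)\big]+v\big[\zeta(s_n)-\zeta(s_{n-1})\big].$$
By \eqref{osc}, the bounds on $\xi$ and $h=v\tau\le v$, this has norm at most $Ch(v\gamma^{-3}+\sqrt v\gamma^{-1})$. The $V_n$ are unitary, so the errors add up to at most
$$C\int_0^3(v\gamma^{-3}+\sqrt v\gamma^{-1})\,ds\le C\big(v\rho^{-2}+\sqrt v\log(2/\rho)\big).$$
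Finally, $v\|\zeta\|\le Cv\rho^{-2}$ at both endpoints.
\end{proof}

\subsection{The passage through a crossing}

We use the following classical result \cite{Zen}. Let $\alpha>0$ and $b\in\R$, and let $Y$ be the propagator of
\begin{equation}\label{zener}
ivy'=\mathsf L(s)y,\qquad\mathsf L(s)=\frac12\begin{pmatrix}\alpha(s-\bar s)&b\\b&-\alpha(s-\bar s)\end{pmatrix}.
\end{equation}
If $e_-,e_+$ are the lower and upper normalized eigenvectors of $\mathsf L$, then $|\la Y(s,\tilde s)e_\mp(\tilde s),e_\pm(s)\ra|^2$ tends to $\exp(-\pi b^2/(2\alpha v))$ as $\tilde s\to-\infty$ and $s\to+\infty$.

\begin{lemma}\label{le_cross}
Let $s_*$ be a simple crossing of the levels $m,m+1$, and let $\cI\subset(1,2)$ be a fixed, sufficiently small, closed interval centred at $s_*$. Let $s_{k_-},s_{k_+}$ be its first and last grid points, and $\Delta=\min_\cI(\lambda_{m+1}-\lambda_m)$. For small $\eps$ and $v$, we have $\Delta\le C\eps$. Moreover, for $\{n,\tilde n\}=\{m,m+1\}$,
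\begin{equation}\label{cross}
U_{k_+,k_-}\phi_n(s_{k_-})=\alpha_1\sqrt{\mathsf p}\,\phi_{\tilde n}(s_{k_+})+\alpha_2\sqrt{1-\mathsf p}\,\phi_n(s_{k_+})+O(v^{1/5}),
\end{equation}
where $|\alpha_1|=|\alpha_2|=1$ and
$$\mathsf p=\exp\left(-\frac{\pi\Delta^2(1+O(\eps))}{2\sigma v(1+\lambda_*^2\tau^2/4)}\right).$$
\end{lemma}

\begin{proof}
\step{1) Reduction to two levels.} By \eqref{close}, the pair $\lambda_m^{-1},\lambda_{m+1}^{-1}$ is uniformly separated from the rest of the spectrum of $R$ on $\cI$. Its spectral projection $\Pi$ thus satisfies $\|\Pi'\|\le C$. There is also a real isometry $W(s_*):\C^2\to\operatorname{Ran}\Pi(s_*)$ at distance $O(\eps)$ from $(\varphi_1,\varphi_2)$. Extend it by $W'=[\Pi',\Pi]W$. Then $W(s)$ is a real isometry onto $\operatorname{Ran}\Pi(s)$, with $W^*W'=0$ and $\|W'\|\le C$.

Let $\mathsf a=W^*A_NW=(W^*RW)^{-1}$. Since $(W^*RW)'=W^*R'W$ and $W=RW\mathsf a$,
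\begin{equation}\label{aprime}
\mathsf a'=-\mathsf a^2\,W^*(RR'R)W\,\mathsf a^2.
\end{equation}
Hence $\mathsf a'$ and $\mathsf a''$ are bounded, by \eqref{reg}. Identity \eqref{aprime} also holds for $R_0$, $W_0=(\varphi_1,\varphi_2)$ and $\diag(\mu_1,\mu_2)$. Indeed, $W_0^*W_0'=0$ because the $\varphi_i$ are real and normalized and live in different cells. So \eqref{close} gives
$$\mathsf a(s_*)=\lambda_*I+O(\eps),\qquad\mathsf a'(s_*)=\diag(\mu_1',\mu_2')(s_*)+O(\eps).$$

\step{2) Shape of the gap.} Write the traceless part of $\mathsf a$ as
$$\mathsf b=\frac12\begin{pmatrix}b_1&b_2\\b_2&-b_1\end{pmatrix},\qquad b=(b_1,b_2),\qquad |b|=\lambda_{m+1}-\lambda_m.$$
We have $|b(s_*)|\le C\eps$, $|b'(s_*)|=\sigma+O(\eps)$ and $|b''|\le C$. If $\cI$ is small enough, then $|b(s)-b(\tilde s)|\ge\frac\sigma2|s-\tilde s|$ on $\cI$. Thus $\Delta\le C\eps$, and the minimum is attained at an interior point $\bar s=s_*+O(\eps)$. Consequently,
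\begin{equation}\label{shape}
b(\bar s)\perp b'(\bar s),\qquad\bar\sigma:=|b'(\bar s)|=\sigma+O(\eps),\qquad|b(s)|\ge\max\big(\Delta,\tfrac\sigma4|s-\bar s|\big).
\end{equation}

Take $\rho=v^{2/5}$, so that the error in Lemma \ref{le_ad} is $O(v^{1/5})$. If $\Delta\ge\rho$, that lemma applies on all of $\cI$. As $\sqrt{\mathsf p}\le Cv/\rho^2$ in this case, \eqref{cross} follows.

From now on $\Delta<\rho$. Let $s_j$ be the last grid point before $\bar s-\rho$ and $s_k$ the first one after $\bar s+\rho$. Lemma \ref{le_ad} applies on $[s_{k_-},s_j]$ and on $[s_k,s_{k_+}]$. It remains to study $U_{k,j}$.

\step{3) The inner region.} For each index $i$ in this region, $U_iW(s_i)=W(s_i)\mathrm c_\tau(\mathsf a(s_i))$ and $W(s_i)-W(s_{i-1})=O(h)$. Therefore
$$U_{k,j}W(s_j)=W(s_k)\,\mathrm c_\tau(\mathsf a(s_k))\cdots\mathrm c_\tau(\mathsf a(s_{j+1}))+O(\rho).$$
We have $\mathrm c_\tau(\lambda)=\exp(-2i\arctan(\tau\lambda/2))$. So $\mathrm c_\tau(\mathsf a)$ equals $\exp(-i\tau F\mathsf b)$ up to a scalar phase, where $F(s)$ is the mean value of $(1+\tau^2\lambda^2/4)^{-1}$ over $[\lambda_m(s),\lambda_{m+1}(s)]$. The function $F$ is uniformly Lipschitz, and
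$$\bar F:=F(\bar s)=(1+\tau^2\lambda_*^2/4)^{-1}+O(\eps)\ge c.$$
Set $\mathsf L(s)=\bar F\,(\mathsf b(\bar s)+(s-\bar s)\mathsf b'(\bar s))$. On $[s_j,s_k]$ we have $\mathsf b=O(\rho)$, and $h\le\rho^2$. Taylor's formula gives
\begin{equation}\label{taylor}
F(s_i)\mathsf b(s_i)=\mathsf L(s)+O(\rho^2)\qquad\text{for }|s-s_i|\le h,\quad j\le i\le k.
\end{equation}
By Duhamel's formula, the product above is a phase times $Y(s_k,s_j)+O(\rho^3/v)$, where $Y$ is the propagator of $ivy'=\mathsf Ly$. Here $\rho^3/v=v^{1/5}$. At $s_j$ and $s_k$, the gap of $\mathsf L$ is at least $c\rho$. So \eqref{taylor} also shows that the eigenvectors of $\mathsf a$ and $\mathsf L$ differ there by $O(\rho)$.

\step{4) Conclusion.} By \eqref{shape}, a constant rotation puts $\mathsf L$ in the form \eqref{zener}, with slope $\bar F\bar\sigma$ and minimal gap $\bar F\Delta$. Let $E_\pm$ be its eigenvalues. For $s\ne\bar s$, the explicit diagonalization gives
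$$E_+-E_-\ge c|s-\bar s|,\qquad|E_\pm'|\le C,\qquad|e_\pm'|\le C|s-\bar s|^{-1},\qquad|e_\pm''|\le C|s-\bar s|^{-2}.$$
Hence $y=e_\pm+iv(E_\mp-E_\pm)^{-1}e_\pm'$ satisfies $y'+\frac iv(\mathsf L-E_\pm)y=O(v|s-\bar s|^{-3})$. On each half-line $|s-\bar s|\ge\rho$, the propagator $Y$ thus carries $e_\pm$ to $e_\pm$, up to a phase and an error $O(v/\rho^2)$.

It follows that the moduli of the entries of $Y(s_k,s_j)$ in the bases $e_\pm$ are within $O(v^{1/5})$ of their limits at infinity. By Zener's formula these limits are $\sqrt{\mathsf p}$ and $\sqrt{1-\mathsf p}$, with $\mathsf p=\exp(-\pi\bar F\Delta^2/(2\bar\sigma v))$. This proves \eqref{cross}.
\end{proof}

\subsection{Proof of the two theorems}

We may assume that $v$ is small, since otherwise both estimates are trivial. We will use the elementary inequality
\begin{equation}\label{log}
|e^{-x}-e^{-y}|\le|\log(x/y)|,\qquad x,y>0.
\end{equation}

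\begin{proof}[Proof of Theorem \ref{th_LZ}]
For $s\ne s_*$, the $m$-th and $(m+1)$-th eigenvalues of the continuous family $R_0$ are simple. By compactness and \eqref{close}, $\lambda_m$ and $\lambda_{m+1}$ are bounded and uniformly isolated outside a small neighbourhood of $s_*$. In particular $\Delta_N=\Delta$.

We have $\phi_m(s_1)=\pm w_m+O(h)$, and $\phi_n(s_K)=\pm w_n+O(h)$ for $n=m,m+1$. Apply Lemma \ref{le_ad} with $\rho=1$ before and after $\cI$, and Lemma \ref{le_cross} on $\cI$. We get $\cP_{N,\tau}=\mathsf p+O(v^{1/5})$. The factor $1+O(\eps)$ in $\mathsf p$ is removed by \eqref{log}.

For $\cP$, let $\tau\to0$ and then $N\to\infty$. Lemma \ref{le_lim} applies, and $\Delta_N\to\Delta_\infty$ by \eqref{close}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_perm}]
Follow the smooth branch issued from the level $n$. Use Lemma \ref{le_ad} with $\rho=1$ away from the crossings that it meets, and Lemma \ref{le_cross} at each of them. Since $\sqrt{1-\mathsf p}\le C\Delta/\sqrt v\le C\eps/\sqrt v$, each crossing swaps the two indices up to an error $C(v^{1/5}+\eps/\sqrt v)$. The errors add up by unitarity. Lemma \ref{le_lim} gives the result for $\Gamma$.
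\end{proof}

\section{The gap of the Galerkin approximation}\label{sec_gap}

Assume (H). For $i=1,2$, let $z_i(s)\in\R^J$ be the vector of the jumps of $\dd_x\varphi_i$ at $a_1,\dots,a_J$. Thus $z_1$ is supported in $\{p,p+1\}$ and $z_2$ in $\{p+d,p+d+1\}$. Their nonzero entries have moduli $\sqrt{2\mu_1/l_p}$ and $\sqrt{2\mu_2/l_{p+d}}$. We choose the sign of $\varphi_2$ so that the following number, evaluated at $s_*$, is positive:
$$\kappa=z_{1,p+1}\,z_{2,p+d}\prod_{p<j<p+d}\frac{\sqrt{\lambda_*}}{\sin(\sqrt{\lambda_*}\,l_j)}=\frac{2\lambda_*^{(d+1)/2}}{\sqrt{l_pl_{p+d}}\;\prod_{p<j<p+d}|\sin(\sqrt{\lambda_*}\,l_j)|}.$$
The sines do not vanish, because $\lambda_*$ has multiplicity two. Set
$$\omega=\frac1\eta-\frac1{\pi^2(N+\frac12)},\qquad\Theta_N(s)=z_1^{\top}\mathsf S_Nz_2=O(1).$$

\begin{theorem}\label{th_gap}
Assume {\rm(H)}. For small $\eps$, there is a point $\hat s_N=s_*+O(\eps)$, depending on $\eta$, such that $|\hat s_{N+1}-\hat s_N|\le CN^{-2}$ and
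\begin{equation}\label{gap}
\Delta_N=2\left|\kappa\,\omega^d-\frac{\Theta_N(\hat s_N)}{\pi^2N^2}\right|+O\big(\eps(|\omega|^d+N^{-2})\big).
\end{equation}
Moreover, $\Delta_\infty=2\kappa\eta^{-d}(1+O(1/\eta))$.
\end{theorem}

In the example of the introduction, $d=1$, $\lambda_*=4\pi^2$, $\kappa=16\pi^2$ and $\sigma=32\pi^2|a'(s_*)|$. Theorems \ref{th_LZ} and \ref{th_gap}, together with \eqref{log}, then give \eqref{example}.

\begin{proof}
We work with $(\lambda,s)$ in a small fixed rectangle around $(\lambda_*,s_*)$. We choose it so that its $\lambda$-side contains $\mu_1(s),\mu_2(s)$ in its interior and no other eigenvalue of $A^D(s)$. Let $\mathcal U$ be the space of the functions $f\in H^1_0$ which solve $-\dd_{xx}^2f=\lambda f$ in every cell. For $f\in\mathcal U$, write
$$y_j=f(a_j),\qquad q_j=\dd_xf(a_j^+)-\dd_xf(a_j^-).$$

\step{1) Lifting the eigenvectors.} Let $\mathsf E=\eta^{-1}I-\mathsf T(\lambda,s)$. We claim that $P^N$ is an isomorphism
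\begin{equation}\label{lift}
\{f\in\mathcal U:\ y=\mathsf Eq\}\longrightarrow\ker(A_N-\lambda).
\end{equation}
A function $f\in H^1_0$ belongs to $\mathcal U$, with jumps $q$, exactly when
\begin{equation}\label{four}
(\nu_n-\lambda)\la f,w_n\ra+\sum_jq_jw_n(a_j)=0\qquad\text{for all }n\ge1.
\end{equation}
For such $f$ and $\psi=P^Nf$, the equations with $n>N$ give $y_j=\psi(a_j)-(\mathsf Tq)_j$. So $y=\mathsf Eq$ means that $q_j=\eta\psi(a_j)$ for all $j$. The equations with $n\le N$ then say that $A_N\psi=\lambda\psi$.

Conversely, an element $\psi$ of the kernel determines $q_j=\eta\psi(a_j)$. Then \eqref{four} determines the remaining coefficients of $f$. They are $O(n^{-2})$, so $f\in H^1_0$. This proves the claim.

\step{2) Solving in the cells.} Let $\mathsf Z=(z_1,z_2)$ and $x_i=\la f,\varphi_i\ra$. Let $Q$ be the projection onto $\{\varphi_1,\varphi_2\}^\perp$, and let $f_y\in H^1_0$ be the piecewise affine function with values $y$ at the $a_j$. The condition $f\in\mathcal U$ reads $(A^D-\lambda)(f-f_y)=\lambda f_y$. An integration by parts gives $\mu_i\la f_y,\varphi_i\ra=z_i\cdot y$. So the condition is equivalent to
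\begin{equation}\label{cells}
(\diag(\mu_1,\mu_2)-\lambda)x=\mathsf Z^\top y,\qquad Qf=Qf_y+\lambda(A^D-\lambda)^{-1}Qf_y.
\end{equation}
Taking jumps in $f=x_1\varphi_1+x_2\varphi_2+Qf$, we get $q=\mathsf Zx+\mathsf My$ for a matrix $\mathsf M(\lambda,s)$ which is analytic in $\lambda$.

For $\lambda=k^2\ne\mu_1,\mu_2$, the explicit solution in each cell gives $q=\Lambda y$, where $\Lambda$ is symmetric and tridiagonal, with
$$\Lambda_{jj}=-k(\cot kl_{j-1}+\cot kl_j),\qquad\Lambda_{j,j+1}=k/\sin kl_j.$$
Hence $\mathsf M=\Lambda-\sum_i(\mu_i-\lambda)^{-1}z_iz_i^\top$. The simple poles on the curves $\lambda=\mu_i(s)$ cancel. Thus $\mathsf M$ is smooth in $(\lambda,s)$, symmetric and tridiagonal, and $\mathsf M_{j,j+1}=k/\sin kl_j$ for $p<j<p+d$. It does not depend on $N$ or $\eta$.

By Lemma \ref{le_tail}, $\mathsf E$ and its first derivatives are $O(\eps)$. So $y=\mathsf Eq$ is equivalent to $y=(I-\mathsf{EM})^{-1}\mathsf{EZ}x$. With \eqref{lift} and \eqref{cells}, this gives
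\begin{equation}\label{eff}
\dim\ker(A_N-\lambda)=\dim\ker(\mathsf H(\lambda,s)-\lambda),
\end{equation}
where
$$\mathsf H=\diag(\mu_1,\mu_2)-\mathsf V,\qquad\mathsf V=\mathsf Z^\top(I-\mathsf{EM})^{-1}\mathsf{EZ}.$$
The $2\times2$ matrix $\mathsf V$ is real and symmetric, and it is $O(\eps)$ in $C^1$.

\step{3) The minimal gap.} Since $\sigma>0$, the map $(\lambda,s)\mapsto(\mu_1-\lambda,\mu_2-\lambda)$ is a local diffeomorphism. By the contraction principle, the system $\mathsf H_{11}=\mathsf H_{22}=\lambda$ has a unique solution $(\hat\lambda,\hat s_N)$ near $(\lambda_*,s_*)$, at distance $O(\eps)$. Replacing $N$ by $N+1$ changes $\mathsf V$, and hence this solution, by $O(N^{-2})$. Put $\hat V=\mathsf V_{12}(\hat\lambda,\hat s_N)$.

The eigenvalues $H_-\le H_+$ of $\mathsf H$ are $C\eps$-Lipschitz in $\lambda$ and $C$-Lipschitz in $s$. By \eqref{eff}, $\lambda_m(s)$ and $\lambda_{m+1}(s)$ are the unique fixed points of $H_-(\cdot,s)$ and $H_+(\cdot,s)$. As $H_-(\hat\lambda,\hat s_N)=\hat\lambda-|\hat V|$, we deduce
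$$\lambda_{m+1}-\lambda_m=(1+O(\eps))\,(H_+-H_-)(\lambda_m,s),\qquad|\lambda_m-\hat\lambda|\le C(|\hat V|+|s-\hat s_N|).$$
Now $H_+-H_-$ is the length of the vector $(\mathsf H_{11}-\mathsf H_{22},2\mathsf V_{12})$. With $\mu=\mu_1-\mu_2$, the value of this vector at $(\lambda_m,s)$ is
$$\big(\mu(s)-\mu(\hat s_N),\,2\hat V\big)+O\big(\eps(|\hat V|+|s-\hat s_N|)\big).$$
Since $|\mu'|\ge c$, we obtain
$$\lambda_{m+1}-\lambda_m=(1+O(\eps))\sqrt{(\mu(s)-\mu(\hat s_N))^2+4\hat V^2}.$$
Away from $s_*$ the gap is bounded below. Therefore
\begin{equation}\label{gapV}
\Delta_N=2|\hat V|(1+O(\eps)).
\end{equation}

\step{4) Conclusion.} Write $\mathsf E=\omega I+\mathsf F$ at $(\hat\lambda,\hat s_N)$. The Neumann series gives
$$(I-\mathsf{EM})^{-1}\mathsf E=\sum_{n\ge0}\omega^{n+1}\mathsf M^n+\mathsf F+O(\eps|\mathsf F|).$$
The matrix $\mathsf M$ is tridiagonal and the supports of $z_1,z_2$ are at distance $d-1$. So $z_1^\top\mathsf M^nz_2=0$ for $n<d-1$, and $z_1^\top\mathsf M^{d-1}z_2=\kappa+O(\eps)$. Hence
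\begin{equation}\label{V}
\hat V=\kappa\omega^d+z_1^\top\mathsf Fz_2+O\big(\eps(|\omega|^d+|\mathsf F|)\big).
\end{equation}
By Lemma \ref{le_tail}, $\mathsf F=-\mathsf S_N/(\pi^2N^2)+O(N^{-3})$, and \eqref{gap} follows. The eigenfunctions of $A$ are the elements of $\mathcal U$ with $y=q/\eta$. So the same proof gives $\Delta_\infty$, with $\omega=1/\eta$ and $\mathsf F=0$.
\end{proof}

\section{The number of modes}\label{sec_res}

\subsection{The sharp condition}

\begin{theorem}\label{th_res}
Assume {\rm(H)}.
\begin{enumerate}
\item For small $\eps$ and all $v,\tau\in(0,1]$,
$$|\cP_{N,\tau}-\cP|\le C\Big(v^{1/5}+\frac1\eta+\frac\eta N+\frac{\eta^d}{N^2}+\tau^2\Big).$$
\item Let $v=2\pi\kappa^2\sigma^{-1}\eta^{-2d}$. Then $\cP\to e^{-1}$ as $\eta\to\infty$. For every sufficiently large $L$, there are integers $N=N(\eta)\ge L\eta^{\max(1,d/2)}$ such that
$$\liminf_{\eta\to\infty,\ \tau\to0}|\cP_{N,\tau}-\cP|>0.$$
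\end{enumerate}
\end{theorem}

\begin{proof}
\step{1) The upper bound.} Let $\mathcal E=1/\eta+\eta/N+\eta^d/N^2$. We may assume that $\mathcal E$ is small. By Theorem \ref{th_gap}, both $\Delta_N$ and $\Delta_\infty$ equal $2\kappa\eta^{-d}(1+O(\mathcal E))$. The estimate follows from Theorem \ref{th_LZ} and \eqref{log}.

\step{2) The lower bound for $d\le2$.} Let $\vartheta=\eta^d\Delta_N/(2\kappa)$. At the given speed, Theorems \ref{th_LZ} and \ref{th_gap} yield $\cP=e^{-1}+o(1)$ and
$$\cP_{N,\tau}=\exp\Big(-\frac{\vartheta^2}{1+\lambda_*^2\tau^2/4}\Big)+o(1).$$
So it is enough to keep $\vartheta$ away from $1$. If $d\le2$, take $N=\lceil L\eta\rceil$. By \eqref{gap},
$$\vartheta=\Big(1-\frac1{\pi^2L}\Big)^d+O(L^{-2})+o(1).$$
For large $L$, the upper limit of $\vartheta$ is smaller than $1$.

\step{3) The lower bound for $d\ge3$.} We must show that $\Theta_N$ is not always small. We have
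$$\Theta_N=\sum_{i\le p+1,\ j\ge p+d}z_{1,i}\,z_{2,j}\big(D_N(a_i+a_j)-D_N(a_j-a_i)\big).$$
One of the arguments is $y_0=a_{p+d}-a_{p+1}\in(0,1)$. All the others lie in $(y_0,2-y_0)$, because $0<a_i<a_j<1$.

Fix $s$ near $s_*$, and average over $n_0$ consecutive values of $N$. Summing geometric series, we find that the mean of $\Theta_N(s)\big(1\pm\sin((N+\frac12)\pi y_0)\big)$ is
$$\mp\frac{z_{1,p+1}\,z_{2,p+d}}{4\sin(\pi y_0/2)}+O(1/n_0),$$
uniformly in $s$ and in the first value of $N$. Choose the sign which makes the main term negative, and fix $n_0$ large. The weights lie in $[0,2]$. So among any $n_0$ consecutive integers there is an $N$ with $\Theta_N(s)\le-2c$.

Apply this to the integers starting at $N_0=\lceil L\eta^{d/2}\rceil$, with $s=\hat s_{N_0}$. Since $|\Theta_N'|\le CN$ and $\hat s_N-\hat s_{N_0}=O(N^{-2})$, we get $\Theta_N(\hat s_N)\le-c$ for large $\eta$. As $d\ge3$, we also have $\eta\omega\to1$. By \eqref{gap}, $\vartheta\ge1+c/(\kappa\pi^2L^2)+o(1)$.
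\end{proof}

\subsection{A corrected scheme}

A scalar rescaling of $\eta$, as in \cite{Ern}, can restore the right value of $\omega$ in \eqref{gap}. It leaves the term $\Theta_N$. We remove both errors by taking
$$\tilde A_N=(P^NA^{-1}P^N)^{-1}\quad\text{on }X_N.$$
By the Woodbury identity, this is still a diagonal matrix plus a matrix of rank at most $J$:
$$\tilde A_N\psi=-\dd_{xx}^2\psi+\sum_{i,j}\mathsf K_{ij}\,\psi(a_j)\,P^N\delta_{a_i},\qquad\mathsf K=\beta\big(I+\beta\,\mathsf T(0,s)\big)^{-1}.$$
No infinite sum is needed, since
$$\mathsf T(0,s)_{ij}=\min(a_i,a_j)-a_ia_j-\sum_{n\le N}\nu_n^{-1}w_n(a_i)w_n(a_j).$$
Let $\tilde\cP_{N,\tau}$ be the energy exchanged by the midpoint rule for $\tilde A_N$.

\begin{theorem}\label{th_corr}
Assume {\rm(H)}. For small $\eps$ and all $v,\tau\in(0,1]$,
$$|\tilde\cP_{N,\tau}-\cP|\le C\Big(v^{1/5}+\frac1\eta+\frac1N+\frac\eta{N^3}+\frac{\eta^d}{N^4}+\tau^2\Big).$$
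\end{theorem}

\begin{proof}
The inverse of $\tilde A_N$ is given by \eqref{krein} with $\mathsf T$ deleted, so it satisfies \eqref{reg} and \eqref{close}. It also agrees with that of $A_N$ when $\beta=0$. Hence the proof of Theorem \ref{th_LZ} applies, with the gap $\tilde\Delta_N$ of $\tilde A_N$.

In the proof of Theorem \ref{th_gap}, the relation $q_j=\eta\psi(a_j)$ becomes $q_i=\sum_j\mathsf K_{ij}\psi(a_j)$. So $\mathsf E$ becomes
$$\mathsf K^{-1}-\mathsf T(\lambda,s)=\eta^{-1}I+\mathsf T(0,s)-\mathsf T(\lambda,s),$$
which is again $O(\eps)$ in $C^1$. By Lemma \ref{le_tail}, \eqref{gapV} and \eqref{V} hold with $\omega$ replaced by $\eta^{-1}+O(N^{-3})$ and with $\mathsf F=O(N^{-4})$. We may assume that $\eta/N^3+\eta^d/N^4$ is small. Then
$$\tilde\Delta_N=2\kappa\eta^{-d}\big(1+O(\eps+\eta/N^3+\eta^d/N^4)\big),$$
and we conclude with \eqref{log}.
\end{proof}

\section{Spurious permutations}\label{sec_spur}

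\subsection{The adiabatic limit at fixed $N$}

We return to the original scheme, with $J=1$. The number $N\ge2$ is now fixed and need not be large. For $2\le r\le N$, define
$$\frac1{\eta_{N,r}}=\sum_{n>N}\frac{2\sin^2(n\pi/r)}{\pi^2(n^2-r^2)}.$$
Let $\varpi_r$ be the permutation of $\{1,\dots,N\}$ which swaps $n-1$ and $n$ for every multiple $n\le N$ of $r$.

\begin{theorem}\label{th_spur}
Let $2\le r\le N$ and $\eta>\eta_{N,r}$. There is a neighbourhood $\mathcal V$ of $1/r$ with the following property. For every cycle with $a([0,3])\subset\mathcal V$ and $a(0)=1/r\ne a(3)$, there is $C$, depending also on $N$ and $\eta$, such that
$$\dist(\Gamma_{N,\tau}w_n,w_{\varpi_r(n)})\le C\sqrt v,\qquad\dist(\Gamma w_n,w_n)\le C\sqrt v$$
for all $n\le N$ and $v,\tau\in(0,1]$.

If $\eta>\max_r\eta_{N,r}$, then every permutation of $w_1,\dots,w_N$ is, up to phases, the limit as $v\to0$ of the scheme along a finite succession of such cycles. For the equation, the corresponding limit is the identity.
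\end{theorem}

\begin{proof}
\step{1) Raising the potential.} Let $a=1/r$. If $r$ divides $n$, then $w_n(a)=0$, and $w_n$ is an eigenvector of $A_N$ for every $\beta$. The other $w_n$ span an invariant subspace $X$. For $\beta>0$, the eigenvalues on $X$ are the zeros of
$$\Phi_\beta(\lambda)=\frac1\beta+\sum_{j\le N,\ r\nmid j}\frac{w_j(a)^2}{\nu_j-\lambda}.$$
This function increases between its poles. It has one zero between any two consecutive poles and one beyond the last. So the spectrum on $X$ is simple for every $\beta\ge0$. By Lemma \ref{le_ad}, applied in $X$ with $\rho=1$, each $w_j\in X$ follows the zero immediately to the right of $\nu_j$ for $s\le1$, with an error $O(\sqrt v)$.

\step{2) The order of the levels at $\beta=\eta$.} Let $n\le N$ be a multiple of $r$. The Green function of the interval satisfies
$$\sum_{j\ge1,\ r\nmid j}\frac{w_j(a)^2}{\nu_j-k^2}=\frac{\sin(ka)\sin(k(1-a))}{k\sin k}.$$
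At $k=n\pi$ the numerator has a double zero and the denominator a simple one, so the sum vanishes. Therefore
$$\Phi_\eta(\nu_n)=\frac1\eta-\sum_{j>N}\frac{w_j(a)^2}{\nu_j-\nu_n}\le\frac1\eta-\frac1{\eta_{N,r}}<0.$$
The zero issued from $\nu_{n-1}$ has thus overtaken $\nu_n$. It remains below $\nu_{n+1}$ if $n<N$. Any other zero, issued from some $\nu_j$ with $j<N$, stays in $(\nu_j,\nu_{j+1})$. Hence the spectrum of $A_N(1)$ is simple, and the branch issued from $\nu_j$ occupies the position $\varpi_r(j)$ for every $j$.

\step{3) Moving and removing the potential.} Choose $\mathcal V$ so small that the spectrum stays simple for $a\in\mathcal V$ and $\beta=\eta$, and that $w_j(a)\ne0$ for $j\le N$ and $a\in\mathcal V\setminus\{1/r\}$. At the point $a(3)$, the argument of step 1 applies on the whole of $X_N$. The spectrum is thus simple for all $s\in[1,3]$. By Lemma \ref{le_ad}, each state keeps its position until the end. This proves the first estimate.

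\step{4) Conclusion.} We have $\eta_{N,r}^{-1}\le2\pi^{-2}\sum_{j\ge1}j^{-2}<1$, so Lemma \ref{le_R} covers our value of $\eta$. The spectrum of $A(s)$ is simple for all $s$. By Lemma \ref{le_R}, Lemma \ref{le_ad} applies with $\rho=1$ to the first $N$ levels of $A_{\tilde N}$, uniformly for large $\tilde N$. Lemma \ref{le_lim} then gives the second estimate.

Finally, $\varpi_r$ is the product of the transposition $(r-1\ r)$ and of transpositions $(n-1\ n)$ with $n>r$. By downward induction on $r$, the group generated by $\varpi_2,\dots,\varpi_N$ contains all adjacent transpositions.
\end{proof}

\subsection{Comments}

For even $N$, the series defining $\eta_{N,2}$ telescopes, and
$$\eta_{N,2}=\pi^2\Big(N-\frac1N\Big).$$
In particular $\eta_{200,2}\approx1973.9<2000$, so Theorem \ref{th_spur} applies to the values of $N$ and $\eta$ used in \cite{CD}. Conservation of the norm does not guarantee the right adiabatic limit. For the same values and the crossing at $x=1/2$, the main term of \eqref{gap} is about $75$ times smaller than $2\kappa/\eta$. This last figure is only indicative, because we have not made the constants in Theorem \ref{th_gap} explicit. A gap which is too small favours complete permutations and distorts partial exchanges, which agrees with what is reported in \cite{CD}.

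Our estimates concern the energies obtained from a single initial mode. They say nothing about phases, which also matter when a superposition undergoes a partial exchange. We have used the ramp \eqref{ramp}, which has a limit as $\eta\to\infty$, in place of the cosine ramp of the experiments in \cite{CD}. We do not claim that the exponent $1/5$, or the condition obtained for the corrected scheme, is optimal.

\begin{thebibliography}{99}
\bibitem{ACB} D. An, P. C. S. Costa and D. W. Berry, \emph{Large time-step discretisation of adiabatic quantum dynamics}, arXiv:2509.00171.
\bibitem{CaD} E. Canc\`es and G. Dusson, \emph{Discretization error cancellation in electronic structure calculation: a quantitative study}, arXiv:1701.04643.
\bibitem{CD} C. Castro and A. Duca, \emph{Achieving energy permutation of modes in the Schr\"odinger equation with moving Dirac potentials}, arXiv:2107.03929.
\bibitem{DKS} A. Dranov, J. Kellendonk and R. Seiler, \emph{Discrete time adiabatic theorems for quantum mechanical systems}, J. Math. Phys. 39 (1998), 1340--1349.
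\bibitem{DJT} A. Duca, R. Joly and D. Turaev, \emph{Permuting quantum eigenmodes by a quasi-adiabatic motion of a potential wall}, J. Math. Phys. 61 (2020), 101511; arXiv:1912.07425.
\bibitem{Ern} T. Ernst, D. W. Hallwood, J. Gulliksen, H.-D. Meyer and J. Brand, \emph{Simulating strongly correlated multiparticle systems in a truncated Hilbert space}, Phys. Rev. A 84 (2011), 023623; arXiv:1104.2627.
\bibitem{Hag} G. A. Hagedorn, \emph{Proof of the Landau--Zener formula in an adiabatic limit with small eigenvalue gaps}, Comm. Math. Phys. 136 (1991), 433--449.
\bibitem{Joy} A. Joye, \emph{Proof of the Landau--Zener formula}, Asymptotic Anal. 9 (1994), 209--258.
\bibitem{KMT} S. Kasumie, M. Miyamoto and A. Tanaka, \emph{Adiabatic excitation of a confined particle in one dimension with a variable infinitely sharp wall}, Phys. Rev. A 93 (2016), 042105.
\bibitem{Kat} T. Kato, \emph{On the adiabatic theorem of quantum mechanics}, J. Phys. Soc. Japan 5 (1950), 435--439.
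\bibitem{KAH} V. Kremenetski, A. Apte, T. Hogg, S. Hadfield and N. M. Tubman, \emph{Quantum Alternating Operator Ansatz (QAOA) beyond low depth with gradually changing unitaries}, arXiv:2305.04455.
\bibitem{LS} Y. Li and S. Shao, \emph{Asymptotic recovery in Fourier spectral methods for the Schr\"odinger equation with point singularities}, arXiv:2606.01718.
\bibitem{Tur} D. Turaev, \emph{Exponential energy growth due to slow parameter oscillations in quantum mechanical systems}, Phys. Rev. E 93 (2016), 050203.
\bibitem{WZ} T. Watanabe and M. Zerzeri, \emph{Landau--Zener formula in a ``non-adiabatic'' regime for avoided crossings}, arXiv:1909.03933.
\bibitem{Zen} C. Zener, \emph{Non-adiabatic crossing of energy levels}, Proc. Roy. Soc. London A 137 (1932), 696--702.
\end{thebibliography}

\end{document}
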